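# ESTIMATION OF CONDITIONAL CORRELATION FUNCTIONS WITH ROUGH MOMENTS: EXACT RATES FOR REPLICATED EQUIDISTANT DESIGNS

Claude

*Autonomous unpublished manuscript*

The leading bias of a linearly unbiased estimator of a correlation function involves only the curvature of that function. We determine how smooth the underlying moment functions must nevertheless be. The design has $n$ equidistant points with a fixed number $m$ of independent responses at each. Eighth moments are bounded and variances are bounded away from zero. For Hölder smoothness $\beta\ge1$ of the correlation function and $\alpha\in[0,1]$ of the moment functions, we find the pointwise minimax rate for every $m$. It is governed by the integer $c=\max(2,\lfloor 3m/2\rfloor)$. For $\beta=2$, the rate $n^{-2/5}$ is attainable if and only if $\alpha\ge 2/(5c)$. Below this threshold the rate is $n^{-c\alpha}$ for $m\le3$ and $n^{-(2+4c\alpha)/9}$ for $m\ge4$. Strictly above it, and under additional continuity conditions, we construct a linearly unbiased estimator.

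Key words: Correlation function; Incidental parameters; Linear unbiasedness; Minimax lower bound; Moment functional; Rational approximation; Replicates; Skewness.

## 1. Introduction

Suppose that at each design point $x_i=i/n$, $i=1,\dots,n$, one observes $m$ responses $Y_{i1},\dots,Y_{im}$ with distribution $Q_{x_i}$. All responses are independent and $m$ is fixed. For a vector $T$ of monomials and a smooth map $G$, the target is

$$g(x)=G(\mu(x)),\qquad \mu(x)=\int T\,dQ_x. \tag{1}$$

In both of the following examples, $G=P/S$ with $S=D^{1/2}$, where $P$ and $D$ are polynomials.

Example 1: *Correlation.* Here $T(y)=(y_1,y_2,y_1^2,y_2^2,y_1y_2)$. Writing $\mu=(s,t,p,q,w)$, we have
$$P=w-st,\qquad D=(p-s^2)(q-t^2).$$

Example 2: *Skewness.* Here $T(y)=(y,y^2,y^3)$. Writing $\mu=(s,p,w)$, we have
$$P=w-3sp+2s^3,\qquad D=(p-s^2)^3.$$

Müller (2007) calls an estimator of (1) *linearly unbiased* if its leading bias is a multiple of $g^{(2)}(x)$ and involves no other feature of the model. For random designs he constructs such estimators, with rate $n^{-2/5}$. The derivatives of $\mu$ disappear from his limit distribution, but his proof requires $\mu$ to be twice differentiable. We ask how far this requirement can be weakened. Replication is the natural remedy for rough moments, and two replicates remove the requirement altogether for variance and covariance functions. We show that for the correlation function no fixed number of replicates does so, and we determine exactly what each replicate gains.

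The closest earlier results concern the effect of a rough mean on variance estimation [Hall and Carroll (1989)]. For equidistant designs without replicates, Wang et al. (2008) obtained the rate $n^{-2\alpha}\vee n^{-\beta/(2\beta+1)}$. Our case $m=1$ is the analogue of their result. Random designs were treated by Shen et al. (2020) and, for a constant variance, by Aronow and Lopatto (2026). In all these problems $G$ is quadratic.

Without smoothness of $\mu$, the model has incidental parameters in the sense of Neyman and Scott (1948). Exact and approximate estimating equations for such problems are developed in Bonhomme (2012) and Dhaene and Weidner (2023). Robins et al. (2008) and Bonhomme et al. (2026) reduce bias by estimating the terms of an expansion from independent copies of the data, a device that we also use. Expanding $G$ itself to the degree that $m$ replicates allow leaves a remainder of order $m+1$. For $m\ge4$ this is not optimal: the order $\lfloor3m/2\rfloor$ can be reached, and it determines the minimax rate.

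Section 2 describes the model and the estimators. The results for correlation are in Section 3, and other functionals are discussed in Section 4. Proofs are collected in Section 5.

## 2. Preliminaries on the model and the estimators

Fix $x_0\in(0,1)$, $0\le\alpha\le1\le\beta$ and $L>0$. Fix also $M\ge2E|T(Z)|^4$, where $Z$ is standard normal, and put $r=\lceil\beta\rceil-1$. The model consists of all families $(Q_x)_{x\in[0,1]}$ with the following properties.

(C1) $\int|T|^4dQ_x\le M$, and the conditional variances are at least $1/M$.

(C2) If $\alpha>0$, then $|\mu(x)-\mu(x')|\le L|x-x'|^\alpha$. If $\alpha=0$, no smoothness of $\mu$ is assumed.

(C3) $g$ has $r$ derivatives, and $|g^{(r)}(x)-g^{(r)}(x')|\le L|x-x'|^{\beta-r}$.

The minimax risk over this model is
$$R_n=\inf_{\hat g}\sup E|\hat g-g(x_0)|,$$
where estimators may depend on $\alpha,\beta,L,M$. By (C1), the vectors $\mu_i=\mu(x_i)$ lie in the compact convex set $\mathcal M$ on which $|\mu|^4\le M$ and the variances are at least $1/M$. Unless stated otherwise, $G$ is the correlation and
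$$c=\max(2,\lfloor3m/2\rfloor).$$
Thus $c=m+1$ for $m\le3$.

Let the bandwidth $b$ be of order $n^{-\zeta}$, with $0<\zeta<1$. Put $\tau=(nb)^{-1/2}$ and $u_i=(x_i-x_0)/b$, and call $\{i:|u_i|\le1\}$ the window. For polynomials in $u$, $\|\cdot\|$ denotes the supremum norm on $[-1,1]$. The Taylor polynomial $\ell(u)$ of degree $r$ of $g(x_0+bu)$ satisfies
$$\ell(0)=g(x_0),\qquad |g(x_i)-\ell(u_i)|\le Lb^\beta\quad\text{in the window}. \tag{2}$$

Let $K$ be a continuous symmetric probability density supported on $[-1,1]$. Given statistics $(U_i,V_i)$, $i\in I$, their *local fit of degree $k$* is the polynomial $\hat\pi$ of degree at most $k$ that solves
$$\tau^2\sum_{i\in I}K(u_i)u_i^j\{U_i-V_i\hat\pi(u_i)\}=0,\qquad j=0,\dots,k. \tag{3}$$
We set $\hat\pi=0$ if the smallest eigenvalue of this linear system is below a sufficiently small fixed positive constant.

Every polynomial $F(\mu_i)$ of degree at most $m$ has an unbiased estimator $\hat F_i$. It is obtained by replacing the factors of each monomial by the corresponding coordinates of $T(Y_{i1}),T(Y_{i2}),\dots$.

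*An approximate equation.* Let $S_k(\mu;\nu)$ be the Taylor polynomial of degree $k$ of $S$ at $\nu$, evaluated at $\mu$. For $m\ge4$, form the product
$$(S_2-S)^j\quad\text{if }m=2j,\qquad (S_2-S)^j(S_3-S)\quad\text{if }m=2j+3.$$
Expand it and replace $S^2$ by $D$, as in the classical rational approximations to square roots. The result has the form $A(\mu;\nu)-B(\mu;\nu)S(\mu)$. Since $\deg D=4$, the functions $A$ and $B$ are polynomials in $\mu$ of degrees at most $m$ and $m-2$, with coefficients smooth in $\nu$. Uniformly on $\mathcal M^2$,
$$A-BS=O(|\mu-\nu|^c),\qquad PB-GA=-G\,(A-BS). \tag{4}$$
If the product has $k$ factors, then $A+BS=(2S)^k$ at $\nu=\mu$. Hence $A(\mu;\mu)=(2S)^k/2$ is bounded away from zero.

The value of $\nu$ will be supplied by neighboring design points. Let $\alpha>0$. Divide the window into blocks $\{i,\dots,i+J+1\}$, where $J$ is a large constant, and discard any incomplete block. Let $I$ consist of the first indices of the blocks. The pilot estimate $\tilde\mu$ is the average of $T(Y_{i+J+1,1})$, $i\in I$, projected onto $\mathcal M$.

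For a smooth function $\varphi$, let $\pi$ be its Taylor polynomial of degree $J$ at $\tilde\mu$. Let $\varphi^*(z_1,\dots,z_J)$ be the polar form of $\pi$, the unique symmetric function that is affine in each argument and equals $\pi$ on the diagonal [Ramshaw (1989)]. By uniqueness, for every $\nu$,
$$\varphi^*(z_1,\dots,z_J)=\sum_{k=0}^J\frac1{k!}\binom Jk^{-1}\sum_{j_1<\dots<j_k}\pi^{(k)}(\nu)[z_{j_1}-\nu,\dots,z_{j_k}-\nu]. \tag{5}$$
For a finite sum $\Phi(\mu;\nu)=\sum_k\varphi_k(\nu)F_k(\mu)$ with $\deg F_k\le m$, define
$$\hat\Phi_i=\sum_k\varphi_k^*\big(T(Y_{i+1,1}),\dots,T(Y_{i+J,1})\big)\,\hat F_{k,i}.$$

For $m\ge4$, let $U_i$ and $V_i$ be these statistics for $\Phi=PB$ and $\Phi=A$. For $m\le3$, let $V_i=1$, and obtain $U_i$ by taking for $\Phi$ the Taylor polynomial of degree $m$ of $G$ at $\nu$. The first estimator $\tilde g$ is the value at $u=0$ of the local fit of degree $r$. For $\alpha=0$ we put $\tilde g=0$.

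*An exact equation.* For $m\ge4$ one can also use the identity $P^2=G^2D$. Let $\hat\pi$ be the local fit of degree $2r$ over the whole window, with $U_i$ the unbiased estimator of $P(\mu_i)^2$ and $V_i=\hat D_i$. Let $\hat\ell$ minimize $\|\hat\ell^2-\hat\pi\|$ among real polynomials of degree at most $r$. Choose its sign so that
$$\sum_{|u_i|\le1}\hat\ell(u_i)\hat P_i\ge0. \tag{6}$$
The second estimator is $\hat\ell(0)$.

## 3. Main results on correlation function estimation

**Theorem 1:** *Consider the correlation function in the equidistant design, with $m\ge1$ fixed, under (C1)–(C3). Define*
$$\varepsilon_n=\begin{cases}n^{-\beta/(2\beta+1)},& c\alpha\ge\beta/(2\beta+1),\\[2pt] n^{-c\alpha},& c\alpha<\beta/(2\beta+1),\ m\le3,\\[2pt] n^{-\beta(1+2c\alpha)/(4\beta+1)},& c\alpha<\beta/(2\beta+1),\ m\ge4.\end{cases}$$
*There is a constant $C$ such that $\varepsilon_n/C\le R_n\le C\varepsilon_n$ for all large $n$. Moreover, for all large $n$ and every estimator,*
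$$\sup\Pr\{|\hat g-g(x_0)|\ge\varepsilon_n/C\}\ge1/4 .$$
*The lower bounds remain valid for conditional densities that are infinitely differentiable in $(x,y)$ and lie between $1/2$ and $3/2$ times the standard normal density.*

For $\beta=2$, Theorem 1 gives the following values.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c$ | 2 | 3 | 4 | 6 | 7 | 9 |
| smallest $\alpha$ for the rate $n^{-2/5}$ | $1/5$ | $2/15$ | $1/10$ | $1/15$ | $2/35$ | $2/45$ |
| rate exponent for smaller $\alpha$ | $2\alpha$ | $3\alpha$ | $4\alpha$ | $\frac{2+24\alpha}9$ | $\frac{2+28\alpha}9$ | $\frac{2+36\alpha}9$ |

The third regime is caused by weak correlations. If the correlation has size $\theta$ in the window, the approximate equation has a bias of order $\theta n^{-c\alpha}$ due to the roughness of $\mu$. The exact equation has no such bias, but its noise is of order $\tau/\theta$. The two are equal at an intermediate value of $\theta$ that tends to zero. The lower bound shows that no other procedure does better there.

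Below the threshold, then, no estimator has errors of order $n^{-2/5}$ uniformly over the model with $\beta=2$. Strictly above it, the bias term of Müller (2007) can be recovered.

**Theorem 2:** *In the setting of Theorem 1, let $\beta=2$ and $\alpha>2/(5c)$. Assume also that $g$ is twice continuously differentiable near $x_0$, that $\int TT^\top dQ_x$ is continuous at $x_0$, and that $nb^5\to d^2$ with $d>0$. Then*
$$(nb)^{1/2}\{\tilde g-g(x_0)\}\to\mathcal N\big(c_B\,g^{(2)}(x_0),V\big)$$
*in distribution, where $c_B=\frac d2\int u^2K(u)\,du$ and $V<\infty$.*

The variance $V$ is given in the proof. We do not claim that it is minimal, or that it equals the variance available for smooth moment functions.

## 4. Variance, covariance and skewness functions

Variance and covariance are quadratic polynomials in the moments. For $m\ge2$ they have unbiased estimators at every design point. Local polynomial smoothing then gives the rate $n^{-\beta/(2\beta+1)}$ even when $\alpha=0$.

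For normal responses the correlation also has an unbiased estimator [Olkin and Pratt (1958)]. Theorem 1 shows that, without normality, correlation is harder than covariance for every fixed $m\ge2$ once $\alpha$ is small enough. Skewness shows the same loss at $\alpha=0$.

**Theorem 3:** *Consider the skewness function in the equidistant design, with $m$ fixed, under (C1)–(C3) with $\alpha=0$. If $m\le5$, then $\liminf R_n>0$. If $m\ge6$, then $R_n$ is of exact order $n^{-\beta/(4\beta+1)}$.*

Thus, for $\beta=2$ and no smoothness of the moments, uniform consistency requires exactly four replicates for correlation and six for skewness. In both cases the rate is $n^{-2/9}$, and any fixed number of further replicates leaves it unchanged. We have not determined the rate for skewness when $\alpha>0$.

## 5. Technical details and proofs

### 5.1. *Conventions and auxiliary results*

Constants $C$ do not depend on $n$ or on the member of the model, and $n$ is assumed large. A function *vanishes to order $k$* at a point if all its derivatives of order less than $k$ vanish there. For a polynomial $F$ in the moments, $\|F\|$ is the sum of the absolute values of its coefficients.

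**Lemma 1:** *Let $I$ be the window or the set of first indices of its blocks. Suppose that the pairs $(U_i,V_i)$ are independent with bounded second moments, and that $EV_i$ is bounded below by a positive constant. If $\deg\pi\le k$, $\|\pi\|\le C$ and $|EU_i-\pi(u_i)EV_i|\le e$ for $i\in I$, then the local fit of degree $k$ satisfies $E\|\hat\pi-\pi\|\le C(e+\tau)$.*

*Proof.* By convergence of Riemann sums, the smallest eigenvalue of the expected matrix of (3) is bounded away from zero. The entries of the matrix have variances $O(\tau^2)$. Hence the default value $\hat\pi=0$ is used with probability $O(\tau^2)$. Otherwise,
$$\|\hat\pi-\pi\|\le C\max_j\Big|\tau^2\sum_{i\in I} K(u_i)u_i^j\{U_i-V_i\pi(u_i)\}\Big|.$$
Each of these normalized sums has mean $O(e)$ and variance $O(\tau^2)$. ∎

**Lemma 2:** *Let $\alpha>0$ and let $J$ be large enough. There is an event $\mathcal E$, determined by $\tilde\mu$, with $\Pr(\mathcal E^c)\le C\tau$, on which the following holds conditionally on $\tilde\mu$. The pairs $(U_i,V_i)$ defining $\tilde g$ are independent with bounded fourth moments, and*
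$$EV_i=v(\mu_i)+O(n^{-\alpha}),\qquad EU_i-g(x_i)EV_i=\begin{cases}O(n^{-c\alpha}),&m\le3,\\ O(|g(x_i)|\,n^{-c\alpha}),&m\ge4.\end{cases}$$
*Here $v=1$ for $m\le3$, and $v(\mu)=A(\mu;\mu)$ for $m\ge4$.*

*Proof.* Choose $0<\gamma<\min\{\zeta\alpha,(1-\zeta)/4\}$, and then $J\ge c$ with $\gamma(J+1-c)\ge c\alpha$. Let $\mathcal E$ be the event that $|\tilde\mu-\mu_i|\le n^{-\gamma}$ throughout the window. By (C2) and Chebyshev's inequality, $\Pr(\mathcal E^c)\le C\tau^2n^{2\gamma}\le C\tau$.

Each statistic is affine in each of a bounded number of independent vectors $T(Y_{ij})$ and has bounded coefficients. Different blocks use different vectors. This gives independence and the moment bounds. It also gives
$$E\hat\Phi_i=\Phi(\mu_i;\cdot)^*(\mu_{i+1},\dots,\mu_{i+J}).$$

Suppose that $\varphi$ has bounded derivatives up to order $J+1$ on $\mathcal M$ and vanishes to order $k\le c$ at $\mu_i$. On $\mathcal E$, its Taylor polynomial $\pi$ satisfies
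$$\pi^{(j)}(\mu_i)=O(n^{-\gamma(J+1-j)})=O(n^{-c\alpha}),\qquad j<k.$$
Since $|\mu_{i+j}-\mu_i|\le Cn^{-\alpha}$, formula (5) with $\nu=\mu_i$ yields $\varphi^*(\mu_{i+1},\dots,\mu_{i+J})=O(n^{-k\alpha})$.

For $m\ge4$, apply this to $A(\mu_i;\cdot)-A(\mu_i;\mu_i)$ with $k=1$ and to $(A-BS)(\mu_i;\cdot)$ with $k=c$, and use (4). For $m\le3$, apply it to the Taylor remainder of $G$, with $k=m+1=c$. ∎

The next lemma shows that the order in (4) cannot be improved, even on the plane $(s,t,p,q)=(s,0,1+a,1-a)$. On this plane,
$$S=(1-a^2-s^2+as^2)^{1/2}.$$
The proof repeatedly removes a quartic curve with a triple point. Curves of this kind are familiar from the computation of Seshadri constants of del Pezzo surfaces [Broustet (2006)].

**Lemma 3:** *Let $m\ge0$, and let $A,B$ be polynomials in $(a,s)$ with $\deg A\le m$ and $\deg B\le m-2$. If $A-BS$ vanishes to an order $k>3m/2$ at the origin, then $A=B=0$.*

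*Proof.* A polynomial of negative degree is understood to be zero. For $m\le1$ we have $B=0$ and $k>m$, so $A=0$. Let $m\ge2$, and assume the claim for $m-2$. Put
$$S_2=1-\tfrac12(a^2+s^2),\qquad N=S_2^2-S^2=\tfrac14(a^2+s^2)^2-as^2.$$
The polynomial $N$ is irreducible, being a sum of two coprime forms of consecutive degrees. It vanishes on the curve
$$a(z)=\frac{4z^2}{(1+z^2)^2},\qquad s(z)=\frac{4z^3}{(1+z^2)^2}.$$

At points of this curve near the origin, $S=S_2$. There $A-BS$ agrees with the polynomial $A_0=A-BS_2$, which has degree at most $m$. The distance of the curve from the origin is $O(z^2)$ as $z\to0$ and $O(1/z)$ as $z\to\infty$. Consequently the polynomial
$$(1+z^2)^{2m}A_0(a(z),s(z))$$
is divisible by $z^{2k}$ and has degree at most $4m-k$. Since $3k>4m$, it is zero.

Thus $A_0$ and $N$ have infinitely many common zeros. By Bézout's theorem, $A_0=NW$ with $\deg W\le m-4$. It follows that
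$$A-BS=(S_2-S)\{(B+S_2W)+WS\}.$$
The factor $S_2-S=N/(S_2+S)$ vanishes to order exactly 3. The second factor therefore vanishes to order $k-3>3(m-2)/2$. By the induction hypothesis, $W=0$ and $B+S_2W=0$. Hence $B=0$ and $A=0$. ∎

Parametrize the moment vectors with correlation $\theta$ by $\xi=(s,t,\sigma_1,\sigma_2)$:
$$\mu(\xi,\theta)=(s,\ t,\ s^2+\sigma_1^2,\ t^2+\sigma_2^2,\ st+\theta\sigma_1\sigma_2).$$
Put $\xi^0=(0,0,1,1)$ and $F_\theta(\xi)=F(\mu(\xi,\theta))$. Let $|F_\theta|_\xi$ be the largest absolute value at $\xi$ of a partial derivative of $F_\theta$ of order at most $c$, including order zero.

**Lemma 4:** *The following bounds hold for all polynomials $F$ of degree at most $m$ and all $\xi$ with $|\xi-\xi^0|\le1/2$. If $m\ge4$ and $0<\theta\le1/2$, then*
$$|\partial_\theta F_\theta(\xi)|\le C\{\theta^{-1}|F_\theta|_\xi+\theta\|F\|\}. \tag{7}$$
*If $m\le3$ and $\theta$ lies in a fixed compact subset of $(0,1/2]$, then*
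$$|\partial_\theta F_\theta(\xi)|\le C|F_\theta|_\xi. \tag{8}$$

*Proof.* The transformation $(Y_1,Y_2)\mapsto(s+\sigma_1Y_1,t+\sigma_2Y_2)$ acts affinely on the moments and on the parameter $\xi$. It preserves $\theta$ and takes $\xi^0$ to $\xi$. After composing $F$ with this affine map, it suffices to treat $\xi=\xi^0$.

Near $\xi^0$ we may use $(s,t,p,q)$ as coordinates, which changes the size of the derivatives only by a constant factor. We therefore consider
$$f(s,t,p,q)=F(s,t,p,q,st+\theta S).$$
Let $j_F$ be the largest absolute value of its derivatives of order at most $c$ at $(0,0,1,1)$. The quantity to be bounded is $\partial_wF(0,0,1,1,\theta)$.

Let $m\ge4$. Denote by $A$, $B$ and $A_1$ the values of $F$, $\partial_wF$ and $\partial_tF$ at $(s,0,1+a,1-a,0)$. These are polynomials in $(a,s)$ of degrees at most $m$, $m-1$ and $m-1$. Since $\partial_tS=0$ at $t=0$, on the plane of Lemma 3 we have
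$$f=A+\theta BS+O(\theta^2\|F\|),\qquad \partial_tf=A_1+sB+O(\theta\|F\|). \tag{9}$$
The remainder bounds also hold for all derivatives of order at most $c$ at the origin.

Write $B=B'+B''$, where $\deg B'\le m-2$ and $B''$ is homogeneous of degree $m-1$. The part of degree $m$ of $A_1+sB$ is $sB''$. Because $m+1\le c$, the second relation in (9) gives
$$\|B''\|\le C(j_F+\theta\|F\|).$$
By the first relation, the Taylor coefficients of $A+\theta B'S$ of degree at most $c$ are then bounded by $C(j_F+\theta^2\|F\|)$.

By Lemma 3, the linear map from the pair $(A,\theta B')$ to these coefficients is injective. It does not depend on $\theta$, and its domain has finite dimension. Therefore
$$\theta|B'(0)|\le C(j_F+\theta^2\|F\|).$$
Since $\partial_wF(0,0,1,1,\theta)=B'(0)+O(\theta\|F\|)$, this proves (7).

Now let $m\le3$. For constants $(a,s,t)$, evaluate $f$ along the line $z\mapsto(sz,tz,1+az,1-az)$. The last argument of $F$ is $w(z)=\theta+\theta(S-Z)$, where $Z=1-stz^2/\theta$. Direct expansion gives
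$$S^2-Z^2=(2st/\theta-a^2-s^2-t^2)z^2+a(s^2-t^2)z^3+s^2t^2(1-\theta^{-2})z^4.$$
For $m=1,2,3$, respectively, choose $(a,s,t)$ equal to
$$(1,0,0),\qquad \big((4/\theta-5)^{1/2},2,1\big),\qquad \big(0,1,\{1-(1-\theta^2)^{1/2}\}/\theta\big).$$
In each case $w(z)=\theta+k_\theta z^{m+1}+O(z^{m+2})$, where $k_\theta\ne0$ is continuous in $\theta$. With its last argument fixed at $\theta$, $F$ is a polynomial of degree at most $m$ along the line. The coefficient of $z^{m+1}=z^c$ in $f$ is therefore $k_\theta\,\partial_wF(0,0,1,1,\theta)$. This proves (8). ∎

To convert these inequalities into lower bounds, we use the duality between polynomial approximation and moment matching [Lepski, Nemirovski and Spokoiny (1999)].

Let $\phi$ be the standard normal density and $\mu^0$ its moment vector. The constant function and the coordinates of $T$ are linearly independent on every ball. Hence there is a smooth, compactly supported vector function $H$ with $\int H\phi=0$ and with $\int TH^\top\phi$ equal to the identity matrix. For $\mu$ in a small ball $\mathcal B$ around $\mu^0$,
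$$\phi_\mu(y)=\phi(y)\{1+(\mu-\mu^0)^\top H(y)\}$$
is a density with moment vector $\mu$. It satisfies (C1) and $1/2\le\phi_\mu/\phi\le3/2$.

**Lemma 5:** *Let $\Gamma$ be a finite set such that $\mu(\xi,\theta')\in\mathcal B$ for $\xi\in\Gamma$ and $\theta\le\theta'\le\theta+h$. Suppose that, for these $\theta'$ and all $F$ of degree at most $m$,*
$$\max_\Gamma|\partial_{\theta'}F_{\theta'}|\le\kappa\max_\Gamma|F_{\theta'}|+\eta\|F\|. \tag{10}$$
*If $h(\kappa+\eta)\le1/(4|\Gamma|)$, there are probability distributions $\Pi^0,\Pi^1$ on $\Gamma$ for which the $\chi^2$-divergence between*
$$\sum_\xi\Pi^0(\xi)\,\phi_{\mu(\xi,\theta)}^{\otimes m}\qquad\text{and}\qquad\sum_\xi\Pi^1(\xi)\,\phi_{\mu(\xi,\theta+h)}^{\otimes m}$$
*is at most $Ch^2\eta^2$.*

*Proof.* Gronwall's inequality gives
$$\max_\Gamma|F_{\theta+h}-F_\theta|\le2h\{\kappa\max_\Gamma|F_\theta|+\eta\|F\|\}.$$
Apply the Hahn–Banach theorem on the range of $F\mapsto(F_\theta|_\Gamma,F)$. It yields numbers $\omega_\xi$ and a linear functional $R$ such that
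$$\frac1{|\Gamma|}\sum_\xi\{F_{\theta+h}(\xi)-F_\theta(\xi)\}=\sum_\xi\omega_\xi F_\theta(\xi)+R(F),$$
with $\sum|\omega_\xi|\le2h\kappa$ and $|R(F)|\le2h\eta\|F\|$. Taking $F=1$ shows that $\sum\omega_\xi=-R(1)$.

Let $\Pi^1$ be uniform, and let $\Pi^0(\xi)=\{1+R(1)\}/|\Gamma|+\omega_\xi$. These weights sum to one, and they are positive by the condition on $h$. Furthermore,
$$\Big|\sum_\xi\Pi^1(\xi)F_{\theta+h}(\xi)-\sum_\xi\Pi^0(\xi)F_\theta(\xi)\Big|\le Ch\eta\|F\|.$$
Apply this to $F(\mu)=\prod_{j=1}^m\{1+(\mu-\mu^0)^\top H(y_j)\}$. This polynomial has degree at most $m$, its coefficients are bounded uniformly in $y_1,\dots,y_m$, and it is at least $2^{-m}$ on $\mathcal B$. The claim follows. ∎

### 5.2. *Proof of Theorem 1: lower bounds*

We first describe a construction common to all three regimes. Let $\psi$ be smooth and supported on $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. For $1/n\le b\le1$, put
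$$g_0(x)=\theta,\qquad g_1(x)=\theta+h\psi\{(x-x_0)/b\}.$$
Fix small constants $\theta_0,\delta_0>0$, and then a sufficiently small $h_0>0$. We will take $0\le\theta\le\theta_0$ and $h\le h_0b^\beta$, and a set $\Gamma$ within distance $2\delta$ of $\xi^0$, where $\delta=\delta_0n^{-\alpha}$.

Suppose that the hypotheses of Lemma 5 hold. Apply it at each $x_i$, with increment $g_1(x_i)-\theta$ in place of $h$, to obtain $\Pi_i^0$ and $\Pi_i^1$. Under hypothesis $k\in\{0,1\}$, draw the $\xi_i$ independently from $\Pi^k_i$ and set
$$\xi(x)=\xi^0+\sum_i(\xi_i-\xi^0)\,\psi\{2n(x-x_i)\}.$$
Let $Q_x$ have density $\phi_{\mu(\xi(x),g_k(x))}$. The correlation function of this family is $g_k$. We have
$$|\xi(x)-\xi(x')|\le C\delta\min(1,n|x-x'|)\le C\delta_0|x-x'|^\alpha .$$
The Lipschitz constant of $g_k$ and its constant in (C3) are at most $Ch_0$. Every realization therefore satisfies (C1)–(C3) and the additional restrictions in the theorem.

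Under each hypothesis, the mixture distribution of the data is a product over the design points. The factors agree outside the window. By Lemma 5, the Kullback–Leibler divergence is at most
$$Cnb\,h^2\eta^2. \tag{11}$$
If (11) is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Since $g_1(x_0)-g_0(x_0)=h$, every estimator then has error at least $h/2$ with probability at least $1/4$ under some member of the model.

*First regime.* Take $\Gamma=\{\xi^0\}$ and $\theta=0$. Then (10) holds with $\kappa=0$ and $\eta=C$. With $b=n^{-1/(2\beta+1)}$ and $h=h_0b^\beta$, the bound (11) is $Ch_0^2$.

In the other two regimes take
$$\Gamma=\xi^0+\delta\{0,\tfrac1{2m},\tfrac2{2m},\dots,1\}^4 .$$
The polynomial $F_\theta$ has degree at most $2m$ in $\xi$. Lagrange interpolation and rescaling give
$$|F_\theta|_\xi\le C\delta^{-c}\max_\Gamma|F_\theta|,\qquad\xi\in\Gamma. \tag{12}$$

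*Second regime.* Take $\theta=\theta_0$, $b=1$ and $h=h_0n^{-c\alpha}$. By (8) and (12), condition (10) holds with $\kappa=C\delta^{-c}$ and $\eta=0$. The condition on $h$ in Lemma 5 holds for small $h_0$, and (11) is zero.

*Third regime.* Here $\varepsilon_nn^{c\alpha}\le1$. Take
$$\theta=\theta_0\varepsilon_nn^{c\alpha},\qquad b=\varepsilon_n^{1/\beta},\qquad h=h_0\varepsilon_n\le\theta.$$
By (7) and (12), condition (10) holds with $\kappa=C/(\theta\delta^c)=O(1/\varepsilon_n)$ and $\eta=C\theta$. Again Lemma 5 applies for small $h_0$. By the definition of $\varepsilon_n$, the bound (11) is at most
$$Ch_0^2\,n^{1+2c\alpha}\varepsilon_n^{4+1/\beta}=Ch_0^2 .$$
This proves all the lower bounds. ∎

### 5.3. *Proof of Theorem 1: upper bounds*

Put $\lambda=\|\ell\|$, and let $\bar g$ be $\tilde g$ truncated to $[-1,1]$. Lemmas 1 and 2, together with (2), give
$$E|\bar g-g(x_0)|\le C(b^\beta+\tau)+\begin{cases}Cn^{-c\alpha},&m\le3,\\ C\lambda n^{-c\alpha},&m\ge4.\end{cases} \tag{13}$$
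For $\alpha=0$ this holds trivially. The choice $b=n^{-1/(2\beta+1)}$ settles the first two regimes.

In the third regime take $b=\varepsilon_n^{1/\beta}$ and $\lambda_n=\varepsilon_nn^{c\alpha}$. Then
$$\tau=\varepsilon_n\lambda_n,\qquad\varepsilon_n^2\le\tau\le\varepsilon_n .$$
We first study $\hat\ell$. Put $\Delta=\|\hat\ell^2-\ell^2\|$, so that $\Delta\le2\|\hat\pi-\ell^2\|$. By (2), $|g(x_i)^2-\ell(u_i)^2|\le C\varepsilon_n(\lambda+\varepsilon_n)$. Since $P^2=G^2D$, Lemma 1 yields
$$E\Delta\le C(\varepsilon_n\lambda+\tau). \tag{14}$$

Let $e=\min(\|\hat\ell-\ell\|,\|\hat\ell+\ell\|)$. The larger of these two norms is at least $\lambda$. By compactness, $\|\pi_1\|\|\pi_2\|\le C\|\pi_1\pi_2\|$ for polynomials of degree at most $r$. Therefore $e\lambda\le C\Delta$.

To control the sign, define the following linear functionals on polynomials of degree at most $r$:
$$\Lambda(\pi)=\tau^2\sum_{|u_i|\le1}\pi(u_i)\hat P_i,\qquad\Lambda_0(\pi)=\tau^2\sum_{|u_i|\le1}\pi(u_i)\ell(u_i)S(\mu_i).$$
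They satisfy
$$\Lambda_0(\ell)\ge\lambda^2/C,\qquad\|\Lambda_0\|\le C\lambda,\qquad E\|\Lambda-\Lambda_0\|\le C(b^\beta+\tau)\le C\varepsilon_n.$$
If $e=\|\hat\ell+\ell\|<\lambda$, then (6) implies
$$0\le\Lambda(\hat\ell)\le-\lambda^2/C+C\lambda e+2\lambda\|\Lambda-\Lambda_0\|,$$
so that $\lambda\le C(e+\|\Lambda-\Lambda_0\|)$. In all other cases $\|\hat\ell-\ell\|\le3e$. Thus always $\|\hat\ell-\ell\|\le C(e+\|\Lambda-\Lambda_0\|)$. With (14), this gives
$$E\|\hat\ell-\ell\|\le C(\varepsilon_n+\tau/\lambda)\le C\varepsilon_n\qquad\text{if }\lambda\ge\lambda_n/2. \tag{15}$$

The final estimator is $\hat\ell(0)$ if $\|\hat\ell\|>\lambda_n$. Otherwise it is $\bar g$ truncated to $[-2\lambda_n,2\lambda_n]$. We bound the contributions of the two events to the risk.

On $\{\|\hat\ell\|>\lambda_n\}$, use (15) if $\lambda\ge\lambda_n/2$. If $\lambda<\lambda_n/2$, then
$$\Delta\ge\|\hat\ell\|^2-\lambda^2\ge\tfrac34\lambda_n\|\hat\ell\|.$$
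The error is then at most $\frac32\|\hat\ell\|\le2\Delta/\lambda_n$, which has expectation $O(\varepsilon_n)$ by (14).

On $\{\|\hat\ell\|\le\lambda_n\}$, suppose first that $\lambda\le2\lambda_n$. Truncation does not increase the error, and (13) gives the bound $C\varepsilon_n$. If $\lambda>2\lambda_n$, the error is at most $2\lambda\le4\|\hat\ell-\ell\|$, and (15) applies. ∎

### 5.4. *Proof of Theorem 2*

Condition on any sequence of pilot values in $\mathcal E$, so that $\tilde\mu\to\mu(x_0)$. Put $Z_i=U_i-V_i\ell(u_i)$ and $v_0=v(\mu(x_0))>0$. Since $n^{-c\alpha}=o(b^2)$, Lemma 2 gives, uniformly in $i\in I$,
$$EZ_i=\tfrac12v_0\,g^{(2)}(x_0)b^2u_i^2+o(b^2).$$

The coefficients of $Z_i$, viewed as a function of the vectors $T(Y)$ in its block, converge uniformly to deterministic limits. So do the first and second moments of these vectors. Hence $\operatorname{var}(Z_i)$ converges uniformly to a constant $\sigma^2$ that does not depend on the pilot sequence.

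The matrix of (3) converges in probability to $v_0(J+2)^{-1}\operatorname{diag}(1,\int u^2K)$. The $Z_i$ are independent with bounded fourth moments. The theorems of Lyapunov and Slutsky now give the stated limit, with
$$V=(J+2)\,\sigma^2v_0^{-2}\int K^2(u)\,du.$$
Since $\Pr(\mathcal E)\to1$, the limit also holds unconditionally. ∎

### 5.5. *Proof of Theorem 3*

For $m\ge6$, the polynomials $P^2$ and $D$ have unbiased estimators at each design point. The third-regime argument of Section 5.3 applies with $\alpha=0$ and $\bar g=0$, and gives the upper bound.

For the lower bounds, put $\xi=(s,\sigma)$, $\xi^0=(0,1)$ and
$$\mu(\xi,\theta)=(s,\ s^2+\sigma^2,\ s^3+3s\sigma^2+\theta\sigma^3).$$
This moment vector has skewness $\theta$. Lemma 5 and the construction in Section 5.2 carry over unchanged, so it remains to verify (10).

Let $m\ge6$, and let $\Gamma$ consist of $3m+1$ fixed points $(0,\sigma)$ near $\xi^0$. Since $F_\theta(0,-\sigma)=F_{-\theta}(0,\sigma)$,
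$$F_\theta(0,\sigma)-F_\theta(0,-\sigma)=2\theta\,\partial_\theta F_\theta(0,\sigma)+O(\theta^2\|F\|).$$
The polynomial $F_\theta(0,\cdot)$ has degree at most $3m$. By interpolation, the left side is bounded in absolute value by $C\max_\Gamma|F_\theta|$. Thus (10) holds on $[\theta,2\theta]$ with $\kappa=C/\theta$ and $\eta=C\theta$. The choices made for the third regime, with $\alpha=0$, give the lower bound.

Let $m\le5$. Fix a small $\theta>0$, and let $\Gamma$ be a fixed $(3m+1)\times(3m+1)$ grid near $\xi^0$. Suppose that $F_\theta$ vanishes on $\Gamma$, and hence identically. Divide $F$ by $P^2-\theta^2D$, which is monic and quadratic in $w$. The remainder can be written as $A(s,p)+B(s,p)P$, and it satisfies
$$A(s,s^2+\sigma^2)+\theta\sigma^3B(s,s^2+\sigma^2)=0.$$
Separating even and odd powers of $\sigma$ gives $A=B=0$. So $F$ is a multiple of a polynomial of degree six, and therefore $F=0$.

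By equivalence of norms and continuity, $\|F\|\le C\max_\Gamma|F_{\theta'}|$ for all $\theta'$ near $\theta$. Thus (10) holds with $\kappa=C$ and $\eta=0$. Taking $b=1$ and $h$ a small constant completes the proof. ∎
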